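# The Blumer–Ehrenfeucht–Haussler–Warmuth Theorem without Double Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blumer, Ehrenfeucht, Haussler and Warmuth proved that a nontrivial concept class, subject to a measurability condition on its error regions, is learnable exactly when its Vapnik-Chervonenkis dimension is finite. They also bounded the sample size from above and below. We give a short, self-contained proof of this theorem, with its original constants. The double-sampling argument is replaced by a count of the patterns on a single sample, using only independence and the binomial theorem.

## 1. Introduction

In Valiant's model [V84], a learner sees random points labeled by an unknown concept and must produce a hypothesis that is probably close to that concept, whatever the distribution of the points. Blumer, Ehrenfeucht, Haussler and Warmuth [BEHW86, Theorem 2] determined when this can be done. The substantial part of their theorem is the ε-net theorem: for a suitably measurable class of finite dimension, a large random sample is unlikely to miss any region of probability greater than $\varepsilon$.

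The simplest earlier proof we know is the double-sampling argument of Vapnik and Chervonenkis [VC71], as adapted by Haussler and Welzl [HW87]. It is the proof used in [BEHW86], [BEHW89] and the textbook [KV94]. One draws a second sample and shows, by a binomial tail estimate, that it probably hits a missed region many times. One then conditions on the union of the two samples, permutes it at random, and takes a union bound over its patterns. Better constants come from a longer second sample [KPW92], [SAB93]. Other proofs go through the stronger notion of an ε-approximation and use discrepancy or Chernoff bounds [MV17], [CM20].

We argue as follows. Suppose that $m$ random points miss some region of probability greater than $\varepsilon$ with probability $q$. Then any prescribed $k$ of the points are cut out by a region with probability at least $q\varepsilon^k$, since it is enough that the other points miss such a region and these $k$ fall into it. Summing over all subsets gives

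$$q(1+\varepsilon)^m\le\text{the largest number of patterns on $m$ points.}$$

This is the whole probabilistic content of the upper bound. There is no second sample, tail estimate or random permutation.

Letting fresh points fall into a missed region is also the first idea of double sampling. What we have not seen elsewhere is its use for all $2^m$ splittings of one sample at once, which makes the later steps unnecessary. The remaining ingredients are known, and we prove them in full. Patterns are counted by the usual induction for the Sauer–Shelah lemma [Sa72], [Sh72], [VC71], with the standard estimate of a binomial sum built in. The lower bounds use the two distributions of [BEHW86], together with the pairing of targets familiar from no-free-lunch arguments [SB14].

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\bar x=(x_1,\dots,x_m)$, and $\Delta$ for symmetric difference. $P^m$ is the product measure, and "measurable" refers to the product σ-algebra. Logarithms are to base 2, and $0<\varepsilon,\delta<1$ throughout.

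## 2. Learnability

**Definition.** Let $X$ be a finite set, a countable set or a Euclidean space. A *region* is a Borel subset of $X$, and a *concept class* $C$ is a nonempty set of regions. It is *trivial* if it consists of one concept or of two disjoint ones. A family of sets *shatters* $S$ if every subset of $S$ is the intersection of $S$ with a member of the family. The *dimension* of $C$ is the supremum of the sizes of the finite sets it shatters.

**Definition.** A *target* $c\in C$ labels a sample $\bar x\in X^m$ by recording which $x_i$ lie in $c$. Let $S_C$ be the set of all labeled samples obtained in this way, and let $A$ be a function from $S_C$ to regions. $A$ is *consistent* if its output always agrees with the labels. Given a distribution $P$ and a target $c$, the *error* of a region $h$ is $P(h\Delta c)$, and $A$ *fails* on $\bar x$ if its output has error greater than $\varepsilon$.

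Sample size $m$ *suffices* for $A$ if, for all $P$ and all $c\in C$, the $m$-samples on which $A$ fails lie in a measurable set of probability at most $\delta$. The class $C$ is *learnable* if there is an $A$ for which, for every $\varepsilon$ and $\delta$, some sample size suffices.

The *error classes* of $C$ are the classes $C\Delta c=\{h\Delta c:h\in C\}$, for $c\in C$. We assume they are *well-behaved*. This is the measurability condition of [BEHW86], recalled in the Appendix.

**Theorem 1** [BEHW86]. *Let $C$ be a nontrivial concept class whose error classes are well-behaved, and let $d$ be its dimension. The following are equivalent.*

*(i) $d$ is finite.*

*(ii) $C$ is learnable.*

*(iii) $d$ is finite and, for all $\varepsilon$ and $\delta$,*

*(a) every sample size*
$$m\ge\max\left(\frac4\varepsilon\log\frac2\delta,\ \frac{8d}\varepsilon\log\frac{8d}\varepsilon\right)$$
*suffices for every consistent $A:S_C\to C$;*

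*(b) if $\varepsilon<\frac12$, no sample size*
$$m<\max\left(\frac1{2\varepsilon}\log\frac1\delta,\ d\bigl(1-2(\varepsilon(1-\delta)+\delta)\bigr)\right)$$
*suffices for any $A$, even one with outputs outside $C$.*

This statement spells out two conventions used by the proof in [BEHW86]: the outputs in (a) belong to $C$, and good behavior is required of the error classes. The Appendix shows that (a) is false without either one.

We start with the upper bound, which compares two estimates of the number of patterns on a sample.

**Definition.** The *pattern* of a region $r$ on $\bar x\in X^m$ is the set $\{i\in[m]:x_i\in r\}$. Given $P$ and $\varepsilon$, a region $r$ is *heavy* if $P(r)>\varepsilon$.

**Lemma 2.** *Let $R$ be a well-behaved class with at most $N$ patterns on each $m$-sample. Let $q$ be the probability that some heavy region of $R$ contains none of $m$ points drawn independently from $P$. Then*
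$$q(1+\varepsilon)^m\le N.$$

*Proof.* For $I\subseteq[m]$, let $E_I$ be the event that some heavy region of $R$ has pattern $I$. (Measurability is checked in the Appendix.)

Draw the points $x_i$ with $i\notin I$ first. With probability at least $q$ they all miss some heavy region, since with probability $q$ even the whole sample does. When this happens, hold these points fixed and take one such region $r$. The remaining $|I|$ points are independent of them, so they all fall in $r$ with probability $P(r)^{|I|}\ge\varepsilon^{|I|}$, and then $r$ has pattern $I$. Hence
$$P^m(E_I)\ge q\,\varepsilon^{|I|}.\tag{1}$$

No sample lies in more than $N$ of the events $E_I$, so
$$N\ \ge\ \sum_{I\subseteq[m]}P^m(E_I)\ \ge\ q\sum_{I\subseteq[m]}\varepsilon^{|I|}\ =\ q(1+\varepsilon)^m.\qquad\square$$

**Lemma 3.** *Let $0<t\le1$ and $m,d\ge0$. If a family $F$ of subsets of $[m]$ shatters no set of size $d+1$, then $|F|\le t^{-d}(1+t)^m$.*

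*Proof.* If $m=0$, then $|F|\le1$. The same holds if $d=0$, since two different sets shatter a point. Otherwise put
$$F'=\{I\setminus\{m\}:I\in F\},\qquad F''=\{I\subseteq[m-1]: I\in F\text{ and }I\cup\{m\}\in F\}.$$
The family $F'$ shatters no set of size $d+1$. The family $F''$ shatters no set $S$ of size $d$, or else $F$ would shatter $S\cup\{m\}$. By induction on $m$,
$$|F|=|F'|+|F''|\le(t^{-d}+t^{1-d})(1+t)^{m-1}=t^{-d}(1+t)^m.\qquad\square$$

**Proof that (i) implies (iii(a)).** Fix $P$ and the target $c$, and let $R=C\Delta c$. If a consistent $A$ fails with output $h\in C$, then $h\Delta c$ is a heavy region of $R$ containing no sample point. It is therefore enough to bound the probability $q$ of Lemma 2.

On any sample, the pattern of $h$ determines that of $h\Delta c$, so $R$ has no more patterns than $C$. The patterns of $C$ shatter no $d+1$ indices, since the corresponding points would be distinct and shattered by $C$. Lemmas 2 and 3 give
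$$q(1+\varepsilon)^m\le t^{-d}(1+t)^m.$$
Take $t=\varepsilon/3$. Since $(1+t)^2\le1+\varepsilon$ and $1+\varepsilon\ge2^\varepsilon$, we obtain
$$q\le(3/\varepsilon)^d\,2^{-\varepsilon m/2}.\tag{2}$$
As $C$ is nontrivial, $d\ge1$. The two bounds on $m$ in (a) give $2^{-\varepsilon m/4}\le\delta/2$ and $2^{-\varepsilon m/4}\le(\varepsilon/3)^d$, respectively. Multiplying them, we get $q\le\delta/2$. $\square$

**Proof that (iii(a)) implies (ii).** Let $A$ assign to each element of $S_C$ any concept of $C$ that agrees with it. $\square$

Both lower bounds come from pairs of targets that label the sample in the same way.

**Lemma 4.** *Let $A$ be any function from $S_C$ to regions.*

*(a) If $C$ is nontrivial and $(1-\varepsilon)^m>\delta$, then for some distribution and target, $A$ fails on an $m$-sample with probability greater than $\delta$.*

*(b) If $C$ shatters a set of size $n$ and $m<n(1-2\varepsilon)$, then for some distribution and target, $A$ fails on an $m$-sample with probability at least $\frac12$.*

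*Proof.* (a) The class $C$ contains either two intersecting concepts or at least three concepts, so it contains two distinct concepts that are not complementary. They agree at some point $a$ and differ at some point $b$. Choose $p\in(\varepsilon,1)$ with $(1-p)^m>\delta$, and give mass $p$ to $b$ and mass $1-p$ to $a$. The sample $(a,\dots,a)$ has probability greater than $\delta$, and both concepts label it alike. For one of them, the output of $A$ is wrong at $b$ and so has error at least $p>\varepsilon$.

(b) Let $P$ be uniform on the shattered set $S$. For each $T\subseteq S$, choose a target $c_T\in C$ with $c_T\cap S=T$. Fix $\bar x\in S^m$, and let $U$ be the set of points of $S$ that do not occur in it. Then $P(U)\ge1-m/n>2\varepsilon$.

Pair $c_T$ with $c_{T\Delta U}$. These two targets label $\bar x$ alike and disagree throughout $U$. The errors of the output of $A$ against them therefore add up to more than $2\varepsilon$, and $A$ fails for at least one of them. Thus on every $\bar x\in S^m$, $A$ fails for at least half of the targets $c_T$. Averaging over $\bar x$ gives a target for which it fails with probability at least $\frac12$. $\square$

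**Proof that (i) implies (iii(b)).** For $\varepsilon<\frac12$, convexity gives $2^{-2\varepsilon}\le1-\varepsilon$. If $m$ is less than the first term in (b), then $(1-\varepsilon)^m\ge2^{-2\varepsilon m}>\delta$, and Lemma 4(a) applies.

Suppose $m$ is less than the second term. Since $\varepsilon(1-\delta)+\delta\ge\max(\varepsilon,\delta)$, we have both $m<d(1-2\varepsilon)$ and $\delta<\frac12$. Now Lemma 4(b) applies with $n=d$. $\square$

**Proof that (ii) implies (i).** Suppose $d$ is infinite, and take $\varepsilon=\delta=\frac14$. For every $m$ there is a shattered set of size $2m+1$, so by Lemma 4(b) no sample size suffices for any $A$. Theorem 1 is proved. $\square$

The argument gives somewhat more than was required. By (2), the conclusion of (iii(a)) already holds for
$$m\ge\frac2\varepsilon\left(d\log\frac3\varepsilon+\log\frac1\delta\right).$$
This also yields the upper bound of the journal version [BEHW89], in which $\log(13/\varepsilon)$ replaces $\log(8d/\varepsilon)$.

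## 3. Open Problems

Lemma 2 concerns regions that the sample misses altogether, which is all that Theorem 1 needs. We leave open whether an equally short count on one sample proves the two-sided uniform convergence theorem of [VC71].

## Appendix

**Definition** [BEHW86]. Given a class $R$, a distribution $P$ and $\varepsilon$, let $Q^n_\varepsilon$ be the set of $\bar x\in X^n$ for which some heavy $r\in R$ contains no $x_i$. Let $J^{2n}_\varepsilon$ be the set of $(\bar x,\bar y)\in X^{2n}$ for which some heavy $r\in R$ contains no $x_i$ and contains $y_i$ for at least $\varepsilon n/2$ indices $i$. The class $R$ is *well-behaved* if these sets are measurable for all $P$, $\varepsilon$ and $n$. See [KW24] for a discussion of such conditions.

**Measurability in Lemma 2.** We may assume that some $r_0\in R$ is heavy, since otherwise $q=0$. We have $E_\emptyset=Q^m_\varepsilon$. In place of $E_{[m]}$, use its measurable subset $r_0^m$, which satisfies (1).

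For any other $I$, take $n\ge2m/\varepsilon$ and $\ell=\lceil\varepsilon n/2\rceil$, so that $m\le\ell\le n$. Map $\bar x\in X^m$ to $X^{2n}$ by a fixed rule of repetition:

- the first $n$ entries list the $x_i$ with $i\notin I$, each at least once;
- the next $\ell$ entries list the $x_i$ with $i\in I$, each at least once;
- the remaining entries repeat the first entry.

Then $E_I$ is the preimage of $J^{2n}_\varepsilon$, and so is measurable. Inequality (1) is Fubini's theorem: over each point of $Q_\varepsilon^{m-|I|}$, the section of $E_I$ contains $r^{|I|}$ for some heavy $r$. No measurable choice of $r$ is needed.

The remaining remarks concern the reading of the statement and are not used above.

**The two conventions are necessary.** First suppose that arbitrary outputs were allowed in (iii(a)). The function returning the set of positive sample points is consistent, yet it always has error 1 for the target $[0,1]$ under the uniform distribution on $[0,1]$.

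Nor is it enough that $C$ itself be well-behaved, as a Bernstein-type construction shows. Enumerate as $K_\alpha$, $\alpha<2^{\aleph_0}$, the compact sets of positive Lebesgue measure in all the cubes $[0,1]^m$. Recursively choose a point of $K_\alpha$ none of whose coordinates was used at an earlier stage, and let $F_\alpha$ be its set of coordinates. To find the point, choose its coordinates one at a time, keeping the section of positive measure. Each step offers continuum many values, and fewer than that have been used.

Let $C$ consist of $[0,1]$ and the pairwise disjoint finite sets $F_\alpha$. Its dimension is at most 2. It is well-behaved, because for each $P$ and $\varepsilon$ only finitely many concepts are heavy. Now take the target $[0,1]$ with the uniform distribution, and a consistent $A$ that returns some $F_\alpha$ whenever it can. For every $m$, the set of samples on which $A$ fails meets every compact set of positive measure, and so has outer measure 1.

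**Completed measures.** Theorem 1 also holds if $Q^n_\varepsilon$ and $J^{2n}_\varepsilon$ are only assumed measurable for the completed product measures. Fix $a\in X$, and let $R_a=\{r\in R:a\notin r\}$. For $I\ne\emptyset$, take $n>2m/\varepsilon$ and $\lambda=2|I|/(\varepsilon n)$. Let $P'$ be $\lambda P$ plus a mass $1-\lambda$ at $a$.

The event $E_I$ for $R_a$ is a section of the set $J^{2n}_{\lambda\varepsilon}$ formed with $R$ and $P'$: put the $x_i$ with $i\notin I$ in the first half, those with $i\in I$ in the second half, and $a$ in all other places. Likewise $E_\emptyset$ is a section of $Q^{m+1}_{\lambda\varepsilon}$, for any $\lambda\in(0,1)$. These sections are measurable for the completion of $P^m$, since $P$ and the unit mass at $a$ are absolutely continuous with respect to $P'$.

The proof of Lemma 2 therefore applies to each $R_a$. Condition on $x_1=a$ and apply it to the other $m-1$ points. This loses a factor of at most $1+\varepsilon<2$ in (2), so the sample size in (iii(a)) still gives $q\le\delta$.

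## References

[BEHW86] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, Classifying learnable geometric concepts with the Vapnik-Chervonenkis dimension, *Proc. 18th ACM STOC* (1986), 273–282.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, Learnability and the Vapnik-Chervonenkis dimension, *J. ACM* 36 (1989), 929–965.

[CM20] M. Csikós and N. H. Mustafa, Optimal approximations made easy, arXiv:2008.08970.

[HW87] D. Haussler and E. Welzl, ε-nets and simplex range queries, *Discrete Comput. Geom.* 2 (1987), 127–151.

[KPW92] J. Komlós, J. Pach and G. Woeginger, Almost tight bounds for ε-nets, *Discrete Comput. Geom.* 7 (1992), 163–173.

[KV94] M. Kearns and U. Vazirani, *An Introduction to Computational Learning Theory*, MIT Press, 1994.

[KW24] L. S. Krapp and L. Wirth, Measurability in the fundamental theorem of statistical learning, arXiv:2410.10243.

[MV17] N. H. Mustafa and K. Varadarajan, Epsilon-approximations and epsilon-nets, arXiv:1702.03676.

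[Sa72] N. Sauer, On the density of families of sets, *J. Combin. Theory Ser. A* 13 (1972), 145–147.

[SAB93] J. Shawe-Taylor, M. Anthony and N. Biggs, Bounding sample size with the Vapnik-Chervonenkis dimension, *Discrete Appl. Math.* 42 (1993), 65–73.

[SB14] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014.

[Sh72] S. Shelah, A combinatorial problem; stability and order for models and theories in infinitary languages, *Pacific J. Math.* 41 (1972), 247–261.

[V84] L. G. Valiant, A theory of the learnable, *Comm. ACM* 27 (1984), 1134–1142.

[VC71] V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* 16 (1971), 264–280.
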